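# SEMIPARAMETRIC ESTIMATION OF AN UNOBSERVED MINIMUM DEVELOPMENT TIME IN TRANSLATED WEIGHTED POISSON MODELS

Claude

*Autonomous unpublished manuscript*

## Summary

The threshold $k$ of a translated count distribution, such as the shortest time in which a parasite can become adult, often lies below every observation. It is usually estimated by giving the Poisson weight function a parametric form. We show that no such form is needed if the probability generating function has no zero in $0<|z|<1$. This covers all finite sums of independent stage durations which, after translation, are infinitely divisible or have nonincreasing probabilities. For this model with variance at most $v$, the logarithm of the minimax sample size for finding $k$ exactly is of order $v^{3/8}(\log v)^{3/4}$ as $v\to\infty$. For the infinitely divisible submodel it is equivalent to $c\,v^{1/3}(\log v)^{2/3}$, where $c$ is given by an extremal problem. Both rates are attained without knowledge of $v$. In comparison, observing $k$ takes about $e^v$ observations already in the translated Poisson case.

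*Key words:* count data; endpoint estimation; infinite divisibility; minimax sample size; weighted Poisson distribution.

## 1. Introduction

The control of an insect pest depends on how soon a new generation can appear. For spiraling whitefly raised on citrus trees, Senga Kiessé & Mizère (2013) described the time $X$ from egg to adult by a translated *weighted Poisson distribution* (WPD)

$$f(x)=\omega(x-k)\,p(x-k;\mu),\qquad x=k,k+1,\ldots, \tag{1}$$

where $p(\cdot;\mu)$ is the Poisson probability mass function (p.m.f.) and $\omega$ is a nonnegative weight with $\omega(0)>0$. The threshold $k$ was their parameter of main interest. Using a parametric weight, they estimated it at 20 days, although none of their 82 insects matured before day 25. They also left the weight free and applied the kernel method of Kokonendji *et al.* (2009). This fitted the data better but gave no value for $k$. Their comparison raises the question of whether an unobserved threshold can be found when the weight is unknown.

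Every count distribution has the form (1), so some assumption is necessary. Classical endpoint estimators rely on observations close to the endpoint (Woodroofe 1974; Hall 1982). Nonparametric inference for infinitely divisible distributions has been developed by Buchmann & Grübel (2003), Neumann & Reiß (2009) and Coca (2018), for a fixed distribution or a fixed class. For a fixed count distribution, however, the sample minimum eventually equals $k$, and the real issue is the sample size. A translated Poisson variable with variance $v$ takes the value $k$ with probability $e^{-v}$. Estimation in total variation, as in Daskalakis *et al.* (2015), is blind to such probabilities.

We assume only that the generating function of $X$ has no zero in $0<|z|<1$ and that $\mathrm{Var}(X)\le v$. We prove that the sample size required to find $k$ is then $\exp\{\Theta(v^{3/8}\log^{3/4}v)\}$. Under infinite divisibility it falls to $\exp\{(c+o(1))v^{1/3}\log^{2/3}v\}$, and we identify $c$. At either sample size, the minimum of a translated Poisson sample with variance $v$ still exceeds $k$ by $(1-o(1))v$. To our knowledge, no subexponential sample size was known for this problem in either model.

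The continuation of a generating function from a neighbourhood of $z=1$ is an idea from Borwein & Erdélyi (1997), De *et al.* (2017), Nazarov & Peres (2017) and Polyanskiy *et al.* (2017). The last paper is the closest to ours. For a linear mixture problem with known noise in dimension $d$, it obtains the sample size $\exp\{\Theta(d^{1/3}\log^{2/3}(1/\delta))\}$ at accuracy $\delta$, with unmatched constants. It also builds least favourable pairs from bounded analytic functions. In our problem there is no known noise, and the accuracy of the data near $z=1$ depends on the unknown distribution. We control it by a cubic growth bound of Marcinkiewicz type. Growth restrictions of this kind, including the exponent 3 for a half-plane, come from the theory of ridge functions of Ostrovskii and his school; see Linnik & Ostrovskii (1977) and Eremenko & Fryntov (2021) for background.

Section 2 introduces the models and the estimator and states the theorems. Section 3 draws their consequences for development times, and Section 4 concludes. All proofs are in the Appendix.

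## 2. Translated weighted Poisson models and threshold estimation

### 2.1. Models

For a p.m.f. $f$ on $\mathbb N=\{0,1,\ldots\}$, put $k(f)=\min\{x:f(x)>0\}$ and write its probability generating function (p.g.f.) as

$$P_f(z)=\sum_{x\in\mathbb N}f(x)z^x=z^{k(f)}G_f(z).$$

Let $\mathcal Z$ be the set of p.m.f. with finite variance such that $G_f(z)\ne0$ for $|z|<1$. In signal processing this is called the minimum phase condition. The set $\mathcal Z$ is closed under convolution and under translation to the right. A development time therefore belongs to $\mathcal Z$ if it is a sum of independent stage durations in $\mathcal Z$, whatever the number of stages. The following are examples, finite variance being understood.

- Any p.m.f. which is nonincreasing from its threshold $k$ onwards belongs to $\mathcal Z$. Indeed, $(1-z)G_f(z)=f(k)-\sum_{j\ge1}\{f(k+j-1)-f(k+j)\}z^j$, and the sum has modulus less than $f(k)$. Any p.m.f. with $f(k)\ge1/2$ also belongs to $\mathcal Z$.

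- The translated infinitely divisible distributions form a submodel $\mathcal C\subset\mathcal Z$, given by
$$G_f(z)=\exp\Big\{\sum_{j\ge1}\lambda_j(z^j-1)\Big\},\qquad\lambda_j\ge0,\qquad \mathrm{Var}(X)=\sum_{j\ge1}j^2\lambda_j. \tag{2}$$
It contains the translated Poisson distribution $PT(\mu,k)$ and the translated negative binomial distributions.

- The underdispersed model $WPD_3(\mu,k,\lambda)$ of Senga Kiessé & Mizère (2013) has $\omega(y)\propto1+y/(\lambda+1)$, so that
$$G_f(z)=e^{\mu(z-1)}\frac{\lambda+1+\mu z}{\lambda+1+\mu}.$$
It belongs to $\mathcal Z$ when $\mu\le\lambda+1$.

We write $\mathcal Z(v)$ and $\mathcal C(v)$ for the members with variance at most $v$.

**Remark 1.** If one unrestricted zero is allowed, no sample size suffices uniformly. The p.g.f. $e^{\mu(z-1)}\{\epsilon+(1-\epsilon)z\}$ has threshold 0, and its distribution is within $\epsilon$ of $PT(\mu,1)$ in total variation.

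### 2.2. Semiparametric estimation of the threshold

#### 2.2.1. Estimator

Let $X_1,\ldots,X_n$ be independent with p.m.f. $f$. Denote their relative frequencies by $f_n$ and their empirical p.g.f. by $\widehat P$; see Nakamura & Pérez-Abreu (1993) for inference based on $\widehat P$. We measure the fit of a p.m.f. $g$ by a weighted integrated squared error,

$$Q(g)=\sum_{x\in\mathbb N}\{f_n(x)-g(x)\}^2\int_0^1\frac{r^x}{P_g(r)}\,dr=\frac1\pi\int_{|z|<1}\frac{|\widehat P(z)-P_g(z)|^2}{P_g(|z|^2)}\,dA(z), \tag{3}$$

where $dA$ is area measure and the second equality is Parseval's identity. We call $g$ *compatible* with the data if $Q(g)\le(\log n)/n$. Since $\mathrm E|\widehat P(z)-P_f(z)|^2\le P_f(|z|^2)/n$, we have $\mathrm EQ(f)\le1/n$, and hence

$$\Pr(f\text{ is compatible})\ge1-1/\log n. \tag{4}$$

For $\mathcal F=\mathcal Z$ or $\mathcal C$, choose a compatible $\widehat f\in\mathcal F$ whose variance is within 1 of the infimum over all compatible members of $\mathcal F$. The estimator is

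$$\widehat k_{\mathcal F}=k(\widehat f).$$

If no member is compatible, we take the sample minimum. No bound on the variance is used.

The reason this works lies in the function

$$M_f(z)=zP_f'(z)/P_f(z)=k(f)+zG_f'(z)/G_f(z).$$

For $f\in\mathcal Z$ it is analytic in the unit disc, with $M_f(0)=k(f)$, $M_f(1)=\mathrm E(X)$ and $M_f'(1)=\mathrm{Var}(X)$. The data determine it only near $z=1$. The moment estimator $\overline X-S^2$ of the translated Poisson model extrapolates it linearly from 1 to 0. Our estimator relies on analyticity instead of linearity.

#### 2.2.2. Sample size properties

The first result is nonasymptotic and adapts to the lower tail of $f$. Put

$$K_f(s)=\log\mathrm E\exp\{-s(X-\mathrm EX)\},\qquad s\ge0.$$

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $f\in\mathcal Z(v)$, $v\ge C_0$ and $n\ge v^{C_0}$, and suppose that*

$$K_f\Big(\frac{C_0\log v}{\log n}\Big)\le\log n. \tag{5}$$

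*Then, with probability at least $1-1/\log n$, the p.m.f. $f$ is compatible and every compatible $g\in\mathcal Z(2v)$ has $k(g)=k(f)$. On this event $\widehat k_{\mathcal Z}=k(f)$.*

**Remark 2.** The bound $K_f(s)\le vs^2$ holds on $\mathcal C(v)$. It also holds for sums, with total variance at most $v$, of a member of $\mathcal C$ and independent Bernoulli variables with means at most $1/2$. This includes $WPD_3$ with $\mu\le\lambda+1$. Both claims follow from $e^{-s}-1+s\le s^2/2$. For these distributions, (5) holds once $\log n\ge Cv^{1/3}(\log v)^{2/3}$.

We now turn to optimality. For $0\le a<1$, let $N_a(\mathcal F,v)$ be the least $n$ for which some integer-valued estimator satisfies

$$\Pr\big(|\widehat k-k(f)|<v^a\big)\ge3/4\qquad\text{for all }f\in\mathcal F(v).$$

The case $a=0$ is exact recovery.

**Theorem 2.** *For each $a\in[0,1)$ there are constants $0<c<C$ such that, for all large $v$,*

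$$c\,v^{3/8}(\log v)^{3/4}\le\log N_a(\mathcal Z,v)\le C\,v^{3/8}(\log v)^{3/4}.$$

*The upper bound is attained by $\widehat k_{\mathcal Z}$.*

For $\mathcal C$ we also obtain the constant. Let $\mathbb H=\{w:\mathrm{Re}\,w>0\}$. Call $u$ *admissible* if $u=L^{-1}\log|F|$ for some $L>0$ and some analytic $F\not\equiv0$ on $\mathbb H$, and

$$u(w)\le-(1-|w|^2)_+,\qquad w\in\mathbb H.$$

Define

$$\kappa(u)=\limsup_{T\to+\infty}\{-Tu(T)\},\qquad\kappa=\inf\{\kappa(u):u\text{ admissible}\}. \tag{6}$$

Lemma 3 below shows that $4/(3\pi)\le\kappa\le1$.

**Theorem 3.** *For each $a\in[0,1)$,*

$$\lim_{v\to\infty}\frac{\log N_a(\mathcal C,v)}{v^{1/3}(\log v)^{2/3}}=\Big\{\frac{4(1-a)}{\kappa}\Big\}^{2/3}.$$

*The limit is attained by $\widehat k_{\mathcal C}$. For $a=0$ it lies between $2.51$ and $4.47$.*

The last result gives the cost of confirming the threshold when the parametric model is exactly true.

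**Theorem 4.** *There is $c>0$ such that, for all large $\mu$, some $g\in\mathcal Z(\mu+1)$ satisfies*

$$k(g)=1,\qquad\sum_{x\in\mathbb N}|g(x)-p(x;\mu)|\le\exp\{-c\mu^{1/3}(\log\mu)^{2/3}\}.$$

*Moreover, consider testing $PT(\mu,k)$ against $\{g\in\mathcal Z(2\mu):k(g)\ne k\}$ with both error probabilities at most $1/4$. The logarithm of the least sufficient sample size is of exact order $\mu^{1/3}(\log\mu)^{2/3}$ as $\mu\to\infty$.*

## 3. Applications

**The price of an unknown weight.** Under $PT(\mu,k)$, the statistic $\overline X-S^2$ has mean $k$ and variance $2\mu^2/(n-1)$. A sample of size $O(\mu^2)$ therefore suffices in that model. Table 1 compares this with the preceding results.

TABLE 1. *Sample size for finding $k$ exactly when the variance is at most $v$, as $v\to\infty$.*

| Model and method | Logarithm of the sample size |
|---|---|
| Translated Poisson, method of moments | at most $2\log v+O(1)$ |
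| $\mathcal C$, best estimator | $\{(4/\kappa)^{2/3}+o(1)\}\,v^{1/3}(\log v)^{2/3}$ |
| $\mathcal Z$, best estimator | of order $v^{3/8}(\log v)^{3/4}$ |
| Any of these models, sample minimum | at least $v-O(1)$ |

By Theorems 2 and 3, tolerating an error of $v^a$ days, with $a<1$, changes only the constants in the two middle rows.

**Whitefly development time.** The data of Senga Kiessé & Mizère (2013) have mean 29.280 and variance 8.870. Both of their fitted models, $PT(9.280,20)$ and $WPD_3(9.054,20,30)$, belong to $\mathcal Z$. So do the distributions of

$$11+\mathrm{Binomial}(36,1/2),\qquad20+\mathrm{Poisson}(9),\qquad23+Y,$$

where $Y$ is negative binomial with mean 6 and variance 9. All three have mean 29 and variance 9, so that $\overline X-S^2$ converges to 20 under each of them. The value of 20 days thus depends on the chosen weight.

Theorem 4 shows that, for large $\mu$, no goodness-of-fit diagnostic based on polynomially many observations can remove such dependence. The same theorem shows that it can be removed within $\mathcal Z(2\mu)$ long before the threshold is observed. These statements concern large variances, and they neither confirm nor refute the value obtained from 82 insects.

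## 4. Concluding remarks

An unobserved minimum development time can be recovered without a parametric weight, provided the p.g.f. has no zero in the punctured unit disc. The required sample size grows faster than any power of the variance, but much more slowly than the sample size needed to observe the threshold. The least favourable distributions we construct are perturbed Poisson distributions for $\mathcal C$, and perturbed Poisson mixtures built from a Bessel function for $\mathcal Z$.

We have not found a closed form for $\kappa$ or matching constants in Theorem 2. The estimator is defined by an infinite-dimensional optimization, and we make no claim about its computational cost.

## Appendix A: Proofs

The constants $c,C$ may change from line to line. They are absolute up to the end of the proof of Theorem 1, and may afterwards depend on fixed parameters. All $o(\cdot)$ terms refer to $v\to\infty$ and are uniform in the running variables. We write $\mathbb D(z,\delta)$ for the closed disc with centre $z$ and radius $\delta$. For $f\in\mathcal Z$ and $0<|z|<1$, put

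$$I_f(z)=\log\frac{P_f(|z|^2)}{|P_f(z)|^2},\qquad U_f(s)=I_f(e^{-s})=K_f(2s)-2K_f(s).$$

The function $K_f$ is convex with $K_f(0)=K_f'(0)=0$. Hence $U_f$ is continuous and nondecreasing, and $0\le U_f(s)\le K_f(2s)$.

Theorem 1 rests on two lemmas.

**Lemma 1.** *Let $f\in\mathcal Z(v)$ with $v\ge1$. Then*

*(a) $K_f(s)\le\max(1,Cv^{3/2}s^3)$ for $s\ge0$;*

*(b) for $0<s\le1/4$, we have $U_f(2s)\le8U_f(s)$, and $I_f\le CU_f(s)$ on $\mathbb D(e^{-s},s/4)$;*

*(c) $|M_f(z)-k(f)|\le Cv^{3/2}(1-|z|)^{-2}$ for $|z|<1$.*

**Proof.** Put $m=\mathrm EX-k(f)$. We may assume $m>0$. The function $\varphi(w)=-\log G_f(e^{-w})$ is analytic on $\mathbb H$ and has nonnegative real part. It is real and bounded on $(0,\infty)$, and has period $2\pi i$. The Herglotz representation therefore gives

$$\varphi(w)=\int_{\mathbb R}\frac{w}{w^2+t^2}\,d\nu(t),$$

where $\nu$ is a positive, symmetric, $2\pi$-periodic measure. Letting $s\downarrow0$ in $\varphi(s)/s$ gives $\int t^{-2}d\nu=m$. Since $K_f(s)=ms-\varphi(s)$, we obtain

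$$K_f(s)=\int\frac{s^3\,d\nu(t)}{t^2(s^2+t^2)},\qquad U_f(s)=\int\frac{6s^3\,d\nu(t)}{(s^2+t^2)(4s^2+t^2)}. \tag{7}$$

In particular, $K_f(s)/s^3$ and $U_f(s)/s^3$ are nonincreasing.

(a) Choose $s_0$ with $K_f(s_0)=1$, and put $V=\exp\{-s_0(X-\mathrm EX)\}$. Then $\mathrm EV=e$ and $\mathrm EV^2\le e^8$. The Cauchy–Schwarz and Chebyshev inequalities give

$$(e-2)^2e^{-8}\le\Pr(V>2)\le vs_0^2/(\log2)^2.$$

Thus $s_0\ge cv^{-1/2}$. The claim follows from $K_f(s)\le\max\{1,(s/s_0)^3\}$.

(b) The first assertion follows from (7). A point of $\mathbb D(e^{-s},s/4)$ can be written as $e^{-w}$ with $|w-s|\le s/2$, and

$$I_f(e^{-w})=\int\Big\{2\,\mathrm{Re}\frac{w}{w^2+t^2}-\frac{2\,\mathrm{Re}\,w}{4(\mathrm{Re}\,w)^2+t^2}\Big\}\,d\nu(t).$$

For $s=1$ the integrand is uniformly $O\{(1+t^2)^{-2}\}$, because the terms in $t^{-2}$ cancel. By homogeneity, it is at most $Cs^3(s^2+t^2)^{-2}$ for general $s$. Comparison with (7) proves the claim.

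(c) By periodicity, (7) and (a),

$$m\le C\int_{[-\pi,\pi]}t^{-2}d\nu\le CK_f(1)\le Cv^{3/2}.$$

The function $\Lambda=-\log G_f$ has nonnegative real part in the unit disc. Harnack's inequality gives $\Lambda(0)\le3\Lambda(e^{-1})\le3m$. Carathéodory's coefficient inequality gives $|\Lambda'(z)|\le2\Lambda(0)(1-|z|)^{-2}$. ∎

**Lemma 2.** *Let $f,g\in\mathcal Z$ be compatible. Suppose that $\mathbb D(z,\delta)$ lies in the punctured unit disc and that $I_f,I_g\le I^*$ on it. If*

$$W:=\delta^{-2}\big(e^{I^*}n^{-1}\log n\big)^{1/2}\le1/2,$$

*then $\big|\log|P_f(z)/P_g(z)|\big|\le4W$ and $|M_f(z)-M_g(z)|\le6W$.*

**Proof.** Put $e_g=\widehat P/P_g-1$, and let $c_j$ be its Taylor coefficients at $z$. By (3),

$$\sum_{j\ge0}\frac{|c_j|^2\delta^{2j+2}}{j+1}=\frac1\pi\int_{\mathbb D(z,\delta)}|e_g|^2dA\le e^{I^*}Q(g).$$

Hence $|e_g(z)|\le W$ and $|e_g'(z)|\le\sqrt2\,W$. The same holds for $e_f$. Now use $P_f/P_g=(1+e_g)/(1+e_f)$ and its logarithmic derivative. ∎

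**Proof of Theorem 1.** We work on the event in (4). Let $g\in\mathcal Z(2v)$ be compatible, and put

$$\ell=\log n,\qquad\theta=\max\{200(\log v)/\ell,\ 1/v\},\qquad\Phi=M_f-M_g.$$

We fix a small absolute constant $c_0>0$, and then take $C_0$ sufficiently large. In particular, $\theta\le1/8$ and $c_0\ell>1$. Lemma 1(a) gives $K_f(2/v)\le1$ and $K_g(2/v)\le1$. By (5) and convexity,

$$U_f(\theta)\le K_f(2\theta)\le\max(1,400\ell/C_0)\le c_0\ell.$$

We first transfer this bound to $g$. Let $s\in[1/v,\theta]$ satisfy $U_g(s)\le2c_0\ell$. If $c_0$ is small enough, Lemma 1(b) gives $I_f,I_g\le\ell/2$ on $\mathbb D(e^{-s},s/4)$ and on $\mathbb D(e^{-2s},s/2)$. Lemma 2, with $\delta=s/8$, then applies at $e^{-2s}$ and at every point of $\mathbb D(e^{-s},s/8)$, with

$$W\le64v^2\ell^{1/2}n^{-1/4}\le n^{-1/5}/6.$$

It yields

$$U_g(s)\le U_f(s)+12W<2c_0\ell,\qquad|\Phi|\le n^{-1/5}\ \text{ on }\mathbb D(e^{-s},s/8). \tag{8}$$

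Thus $U_g$ never takes the value $2c_0\ell$ on $[1/v,\theta]$. As $U_g(1/v)\le1$, continuity shows that (8) holds for $s=\theta$.

Next put $z_0=e^{-\theta}$ and $R=1-\theta/2$. By (8) and Lemma 1(c), we have $|\Phi|\le1+Cv^{7/2}\le v^4$ on $|z|\le R$. Consider the Green function

$$\Gamma(z)=\log\Big|\frac{R^2-z_0z}{R(z-z_0)}\Big|.$$

It vanishes on $|z|=R$, is at most 3 on $|z-z_0|=\theta/8$, and satisfies $\Gamma(0)\ge\theta/3$. The maximum principle for $\log|\Phi|+\ell\Gamma/15$ between these two circles gives

$$|k(f)-k(g)|=|\Phi(0)|\le v^4e^{-\ell\theta/45}<1.$$

The two thresholds are integers, so they are equal. Finally, $\widehat f$ is compatible and has variance at most $v+1\le2v$. ∎

The other theorems need two further lemmas. The first shows that the constant (6) also governs the value of $u$ at a finite point.

**Lemma 3.** *We have $4/(3\pi)\le\kappa\le1$. For every admissible $u$ and every $T>16$,*

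$$-Tu(T)\ge\kappa\,(1-16/T)^{3/2}(1+T^{-1/2})^{-2}.$$

**Proof.** An admissible $u$ is at most the Poisson integral of $-(1-t^2)_+$. This gives $\kappa(u)\ge4/(3\pi)$. For $w=s+it\in\mathbb H$ with $|w|\le1$,

$$\{(s+\tfrac12)^2+t^2\}(1-s^2-t^2)\le\tfrac14(s+\tfrac54)^2\le s+\tfrac12.$$

Hence $u(w)=-\mathrm{Re}\{1/(w+\frac12)\}$ is admissible, and $\kappa\le1$.

For the last claim put $A=-Tu(T)$. We may assume $A\le1$. The factorization of a bounded analytic function into a Blaschke product and a zero-free factor (Duren 1970, chapter 11) gives

$$-u(w)=\alpha s+\int_{\overline{\mathbb H}}\mathcal K(w,\zeta)\,d\tau(\zeta),\qquad s=\mathrm{Re}\,w,$$

with $\alpha\ge0$ and $\tau$ a positive measure. Here

$$\mathcal K(w,\zeta)=\frac1{2\,\mathrm{Re}\,\zeta}\log\Big|\frac{w+\bar\zeta}{w-\zeta}\Big|\quad(\zeta\in\mathbb H),\qquad\mathcal K(w,\zeta)=\frac{s}{|w-\zeta|^2}\quad(\mathrm{Re}\,\zeta=0).$$

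From $y/(1+y)\le\log(1+y)\le y$ we obtain

$$s/|w+\bar\zeta|^2\le\mathcal K(w,\zeta)\le s/|w-\zeta|^2. \tag{9}$$

Let $-u_0$ be the part of the integral over $|\zeta|\le\sqrt T$. Then $u_0=L^{-1}\log|F_0|$, where $F_0$ is the corresponding factor of $F$. By (9),

$$\kappa(u_0)=\tau(|\zeta|\le\sqrt T)\le A(1+T^{-1/2})^2.$$

For $|w|\le1$ and $|\zeta|>\sqrt T$, (9) also gives

$$\frac{\mathcal K(w,\zeta)}{T\mathcal K(T,\zeta)}\le4\Big(\frac1{|\zeta|}+\frac1T\Big)^2\le\frac{16}T.$$

The corresponding ratio for the term $\alpha s$ is at most $T^{-2}$. Thus $u_0\le u+16/T$ on $|w|\le1$, while $u_0\le0$ everywhere. With $\rho=1-16/T$, the function $\rho^{-1}u_0(\rho^{1/2}w)$ is therefore admissible. Hence $\kappa\le\rho^{-3/2}\kappa(u_0)$, which proves the claim. ∎

The second lemma constructs two p.g.f. which have different thresholds but nearly agree close to $z=1$.

**Lemma 4.** *Fix $\beta>0$ and $b>\kappa\beta/4$. Let $\ell$ and $\theta$ depend on $v$, with $\ell\theta=\beta\log v$, $\theta\to0$ and $v\theta\to\infty$. Let $\Delta\in[1,v]$ be an integer. For large $v$ there are p.g.f. $A_0,A_1$ of members of $\mathcal C$, with thresholds $0$ and $\Delta$, whose coefficients in (2) satisfy*

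$$\sum_{j\ge1}j^2e^{j/v}(\lambda_{0j}+\lambda_{1j})\le\Delta v^b. \tag{10}$$

*Moreover, $D=\log(A_1/A_0)$, with $D(1)=0$, and $\Psi(z)=zD'(z)$ satisfy*

$$|\Psi(z)|+|D(z)|\le\exp\Big\{-\frac\ell2\Big(1-\frac{|1-z|^2}{\theta^2}\Big)+o(\ell)\Big\}\quad\text{for }|z|\le1,\ |1-z|\le\theta. \tag{11}$$

**Proof.** Fix an admissible $u=L^{-1}\log|F|$ and $\gamma\in(0,1)$ such that $\beta\kappa(u)/\{2(1+\gamma)\}<b$. Replacing $F(w)$ by $F(w)\overline{F(\bar w)}$ and $L$ by $2L$, we may assume that $F$ is real on $(0,\infty)$. Put

$$w(z)=\frac{1+\gamma}{\theta}\,\frac{1-z}{1+\gamma z},\qquad q=\Big\lceil\frac{\ell}{2L}\Big\rceil,\qquad S(z)=(1-z)^4F(w(z))^q=\sum_{j\ge0}s_jz^j.$$

The function $F(w(z))^q$ is analytic and bounded by 1 on the open disc with diameter $[-1/\gamma,1]$. A point $z$ of the unit disc is at distance at least $c|1-z|^2$ from the boundary of that disc. By Cauchy's estimates, $|S''|\le C$ on the unit disc. Parseval's identity and the Cauchy–Schwarz inequality then give $\sum j|s_j|\le C$. Also, since $w(0)\to\infty$,

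$$-\log|s_0|=-qL\,u(w(0))\le\{\kappa(u)+o(1)\}\frac{\ell\theta}{2(1+\gamma)}.$$

Hence $\sum j|s_j|/|s_0|\le v^b$ for large $v$.

Define real numbers $\psi_j$ by

$$\Delta\,S(e^{-1/v}z)/s_0=\Delta+\sum_{j\ge1}\psi_jz^j, \tag{12}$$

and set $\lambda_{1j}=\max(\psi_j,0)/j$ and $\lambda_{0j}=\max(-\psi_j,0)/j$. Then (10) holds, and $\Psi$ is the function (12).

In the region of (11) we have $|w(e^{-1/v}z)|^2\le|1-z|^2/\theta^2+o(1)$. The bound on $\Psi$ follows from admissibility and $\log v=o(\ell)$. Integrating $\Psi(\zeta)/\zeta$ along the segment from 1 to $z$ gives the bound on $D$. ∎

We use Le Cam's two-point argument in the following form. Put

$$\chi(f_0,f_1)=\sum_x\frac{\{f_0(x)-f_1(x)\}^2}{f_0(x)+f_1(x)}\le\sum_x|f_0(x)-f_1(x)|.$$

The quantity $\chi$ dominates the squared Hellinger distance. The total variation distance between samples of size $n$ is therefore at most $(n\chi)^{1/2}$. Consequently, if $f_0,f_1\in\mathcal F(v)$ have thresholds at least $2v^a$ apart, then

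$$N_a(\mathcal F,v)\ge1/\{4\chi(f_0,f_1)\}. \tag{13}$$

**Proof of Theorem 2.** By Lemma 1(a), condition (5) holds throughout $\mathcal Z(v)$ when $(\log n)^4\ge Cv^{3/2}(\log v)^3$. The upper bound follows from Theorem 1.

For the lower bound, define $\ell$ and $\theta$ by

$$\theta=8\ell^{1/3}v^{-1/2},\qquad\ell\theta=(1-a)\log v.$$

Then $\ell$ is of order $v^{3/8}(\log v)^{3/4}$. Take $A_0,A_1$ from Lemma 4, with $\beta=1-a$, $b=(1-a)/2$ and $\Delta=\lceil2v^a\rceil$. Their means and variances are $o(v)$. We shall multiply them by a p.g.f. which is negligible on the unit circle away from $z=1$.

Let $J_\ell$ be the Bessel function of order $\ell>0$. Cooke's inequality states that $\int_0^xJ_\ell(y)dy>0$ for all $x>0$ (Cooke 1937; see also Gasper 1975). By Watson (1944, section 13.2), for $w\in\mathbb H$,

$$\mathcal L(w):=\int_0^\infty e^{-wx}\int_0^xJ_\ell(y)\,dy\,dx=\frac{R(w)^\ell}{w\sqrt{1+w^2}},\qquad R(w)=\sqrt{1+w^2}-w.$$

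Put $\epsilon=\ell^{-1/3}$ and $t=4/\theta$. Then

$$G_*(z)=\mathcal L\{\epsilon+t(1-z)\}/\mathcal L(\epsilon)$$

is the p.g.f. of a Poisson mixture, and it has no zero in $|z|\le1$. Since $\log R=-\mathrm{arcsinh}$, differentiation gives

$$-(\log\mathcal L)'(\epsilon)\le3\ell,\qquad(\log\mathcal L)''(\epsilon)\le\ell\epsilon+\epsilon^{-2}=2\ell^{2/3}.$$

The mixture thus has mean at most $3t\ell=o(v)$, and variance at most $3t\ell+2t^2\ell^{2/3}=v/2+o(v)$. Hence the p.m.f. $f_i$ with p.g.f. $G_*A_i$ belong to $\mathcal Z(v)$. Their thresholds are $0$ and $\Delta$.

On $\mathbb H$ we have $|R|<1$ and $R^{-1}-R=2w$. For $|w|\ge2$ this gives $|R|\le1/3$, and so $|\mathcal L(w)|\le3^{-\ell}$. Also $\mathcal L(\epsilon)\ge e^{-\ell\epsilon}$. Therefore $|G_*(z)|\le e^{-\ell}$ when $|z|=1$ and $|1-z|\ge\theta/2$. On the rest of the unit circle, (11) gives $|A_0-A_1|\le e^{-\ell/3}$.

Fourier inversion now yields $|f_0(x)-f_1(x)|\le e^{-\ell/3}$ for every $x$. We use this for $x\le e^{\ell/6}$, and Markov's inequality for larger $x$. It follows that $\sum_x|f_0(x)-f_1(x)|\le Cve^{-\ell/6}$, and (13) completes the proof. ∎

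In the last two proofs we use the p.m.f. $B(x)\propto(1+x)^{-4}$ on $\mathbb N$, extended by zero to negative integers. It has finite variance and is log-convex. Every log-convex p.m.f. on $\mathbb N$ is infinitely divisible (Steutel & van Harn 2004, section II.10), so $B\in\mathcal C$. Moreover,

$$B(x)\le B(x-y)\le(1+y)^4B(x),\qquad0\le y\le x. \tag{14}$$

**Proof of Theorem 3.** For $f\in\mathcal C(v)$ and $|z|\le1$, formula (2) gives

$$I_f(z)=\sum_j\lambda_j|1-z^j|^2\le v|1-z|^2,\qquad|M_f(z)-k(f)|\le v. \tag{15}$$

*Upper bound.* Fix $\beta>4(1-a)/\kappa$, and let $\log n\sim(\beta\sqrt v\log v)^{2/3}$. We work on the event in (4). Replacing $v$ by $v+1$, we may assume that $f$ and $\widehat f$ both belong to $\mathcal C(v)$. Put

$$\Phi=M_f-M_{\widehat f},\qquad\ell=\log n-5\log v,\qquad T=2\sqrt{v/\ell},\qquad z(w)=\Big(1-\frac1v\Big)\frac{T-w}{T+w}.$$

Let $w\in\mathbb H$ with $|w|\le1$. On $\mathbb D(z(w),1/v)$, (15) gives

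$$I_f,\ I_{\widehat f}\le v(2|w|/T+2/v)^2\le\ell|w|^2+1.$$

Lemma 2 applies with $W=(ev^{-1}\log n)^{1/2}\exp\{-\ell(1-|w|^2)/2\}$. For large $v$, therefore,

$$|\Phi(z(w))|\le\exp\{-\ell(1-|w|^2)/2\}.$$

Together with (15), this also gives $|\Phi|\le4v+1\le5v$ on the whole unit disc. Unless $\Phi\equiv0$, the function $u(w)=(2/\ell)\log|\Phi(z(w))/(5v)|$ is thus admissible. Since $z(T)=0$, Lemma 3 gives

$$|\widehat k_{\mathcal C}-k(f)|=|\Phi(0)|\le5v\exp\Big[-\{\kappa-o(1)\}\frac{\ell}{2T}\Big]=v^{1-\kappa\beta/4+o(1)}<v^a.$$

*Lower bound.* Fix $\beta>0$ and $b$ with $\kappa\beta/4<b<1-a$. Put

$$\ell=(\beta\sqrt v\log v)^{2/3},\qquad\theta=\sqrt{\ell/v},\qquad\Delta=\lceil2v^a\rceil,\qquad\mu=v-2\Delta v^b\sim v.$$

Take $A_0,A_1$ from Lemma 4. Let $h_i$ be the p.m.f. with p.g.f. $P_i(z)=e^{\mu(z-1)}A_i(z)$, and let $f_i=h_i*B$. Then $f_0,f_1\in\mathcal C(v)$, with thresholds $0$ and $\Delta$. By (13), it suffices to prove that $\chi(f_0,f_1)\le e^{-\ell+o(\ell)}$. We do so in four steps.

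*Step 1: a pointwise bound.* By (10) and (11), we have $|\Psi'|=o(v)$ on the closed unit disc and $|\Psi(1)|\le1$. Therefore $D(z)=o(\ell)$ for $|z|\le1$ and $|1-z|\le2\theta$.

Let $r\in[1-2\theta,1]$ and $|z|^2=r$. Then $P_1(r)=e^{o(\ell)}P_0(r)$. The identity in (15) gives $|P_i(z)|^2\le e^{-\mu|1-z|^2}P_i(r)$. We claim that

$$|P_0(z)-P_1(z)|^2\le e^{-\ell+o(\ell)}P_0(r).$$

For $|1-z|\ge\theta$ this follows from $\mu\theta^2\sim\ell$. For $|1-z|\le\theta$ it follows from (11), since

$$|P_0(z)-P_1(z)|^2\le|P_0(z)|^2|D(z)|^2e^{2|D(z)|}\le P_0(r)\exp\{(v-\mu)|1-z|^2-\ell+o(\ell)\}.$$

Cauchy's inequality now gives

$$\{h_0(y)-h_1(y)\}^2\le e^{-\ell+o(\ell)}r^{-y}P_0(r),\qquad y\in\mathbb N,\quad r\in[1-2\theta,1]. \tag{16}$$

*Step 2: comparison with the distribution function.* Let $H_0$ be the distribution function of $h_0$. Put $y_0=M_{h_0}(1-2\theta)+2\sqrt v$, and let $y\ge y_0$. The tilted p.m.f. $h_0(x)r^x/P_0(r)$ has mean $M_{h_0}(r)$ and, by (2), variance at most $v$.

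If $y\le M_{h_0}(1)+2\sqrt v$, choose $r\in[1-2\theta,1]$ with $M_{h_0}(r)=y-2\sqrt v$. By Chebyshev's inequality, the tilted p.m.f. gives mass at least $3/4$ to $[y-4\sqrt v,y]$. Hence

$$r^{-y}P_0(r)\le\tfrac43r^{-4\sqrt v}H_0(y)=e^{O(\sqrt\ell)}H_0(y).$$

For larger $y$ we take $r=1$ and use $H_0(y)\ge3/4$. In both cases (16) yields

$$\{h_0(y)-h_1(y)\}^2\le e^{-\ell+o(\ell)}H_0(y),\qquad y\ge y_0. \tag{17}$$

*Step 3: the tails.* Let $\mathcal I=\mathbb N\cap[y_0,v^3]$ and $r=1-2\theta$. Recall that $1-x+x\log x\ge(1-x)^2/2$ on $(0,1]$. If $\lambda_j$ are the coefficients of $h_0$ in (2), then

$$\log P_0(r)-M_{h_0}(r)\log r=-\sum_j\lambda_j(1-r^j+r^j\log r^j)\le-2\mu\theta^2.$$

Thus $\sum_{y<y_0}h_i(y)\le r^{-y_0}P_i(r)\le e^{-2\ell+o(\ell)}$. By (10), we also have $\sum_{y>v^3}h_i(y)\le e^{-v^2}P_i(e^{1/v})\le e^{Cv-v^2}$. Each $h_i$ therefore has mass at most $e^{-\ell}$ outside $\mathcal I$.

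*Step 4: convolution with $B$.* Write $f_0-f_1=d_1+d_2$, where

$$d_1(x)=\sum_{y\in\mathcal I}\{h_0(y)-h_1(y)\}B(x-y).$$

Then $|d_2|\le f_0+f_1$, and $\sum_x|d_2(x)|\le2e^{-\ell}$ by Step 3. By (14), $H_0(y)B(x-y)\le(1+y)^4f_0(x)$. The Cauchy–Schwarz inequality, (17) and $\log v=o(\ell)$ give

$$d_1(x)^2\le|\mathcal I|\sum_{y\in\mathcal I}\{h_0(y)-h_1(y)\}^2B(x-y)^2\le e^{-\ell+o(\ell)}f_0(x)\sum_{y\in\mathcal I}B(x-y).$$

Consequently,

$$\chi(f_0,f_1)\le2\sum_x\frac{d_1(x)^2}{f_0(x)}+2\sum_x|d_2(x)|\le e^{-\ell+o(\ell)}.$$

Letting $\beta$ tend to $4(1-a)/\kappa$ in both bounds proves the theorem. ∎

**Proof of Theorem 4.** Write $v=\mu$ and $p=p(\cdot;v)$. Apply Lemma 4 with

$$\ell=(\sqrt v\log v)^{2/3},\qquad\theta=\sqrt{\ell/v},\qquad\beta=\Delta=1,\qquad b=1/3.$$

Let $h$ be the real sequence, with sum 1, whose generating function is

$$P(z)=e^{v(z-1)}\frac{A_1(z)}{A_0(z)}=z\exp\Big\{v(z-1)+\sum_{j\ge1}\frac{\psi_j}{j}(z^j-1)\Big\}.$$

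By (10), $\sum_jje^{j/v}|\psi_j|\le v^{1/3}$.

On the unit circle, both $|P(z)|$ and $|e^{v(z-1)}|$ are at most $\exp\{-(v-v^{1/3})|1-z|^2/2\}$. We use this for $|1-z|\ge\theta/2$, and (11) otherwise. Fourier inversion gives $\sup_y|h(y)-p(y)|\le e^{-\ell/8+o(\ell)}$. We also have $\sum_y\{|h(y)|+p(y)\}e^{y/v}\le e^{Cv}$. Splitting the sum at $y=v^3$, we obtain

$$\sum_y(1+y)^4|h(y)-p(y)|\le e^{-\ell/9}. \tag{18}$$

The sequence $h$ may have negative terms, which we now remove. The numbers $c_y=h(y+1)$ satisfy $c_0>0$ and

$$yc_y=vc_{y-1}+\sum_{j=1}^y\psi_jc_{y-j}.$$

By induction, $0<c_0\le c_1\le\cdots\le c_y$ for $y\le v-v^{1/3}$. Put

$$g=(1-\epsilon)h+\epsilon\,h*B,\qquad\epsilon=e^{-\ell/10}.$$

Then $g(x)\ge0$ for $x\le v-v^{1/3}$. For larger $x$, (14) and the central limit theorem give $(p*B)(x)\ge B(x)/3$. By (14) and (18), it follows that

$$(h*B)(x)\ge B(x)/4,\qquad h(x)\ge-Ce^{-\ell/9}B(x).$$

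Thus $g(x)\ge0$ there too, and $g$ is a p.m.f. Its p.g.f. is $P(z)\{1-\epsilon+\epsilon P_B(z)\}$, whose only zero in the unit disc is a simple zero at the origin. Moreover, (18) gives $\sum_x(1+x)^2|g(x)-p(x)|\le Cv^2\epsilon$. Hence $g$ has variance $v+o(1)$, and the first assertion follows.

Translating $g$ by $k$ gives the lower bound for the testing problem. For the upper bound, reject $PT(\mu,k)$ exactly when some compatible member of $\mathcal Z(2\mu)$ has a threshold other than $k$. Under any alternative, the error probability is at most $1/\log n$ by (4). Under $PT(\mu,k)$, Theorem 1 and Remark 2 give the same bound once $\log n\ge C\mu^{1/3}(\log\mu)^{2/3}$. ∎
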